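\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\x}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tO}{\tilde O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sumn}{\sum_{i\notin\cK}}

\title{On the Ascent and Descent of\\ Overfitted Two-Layer NTK Models on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether adding neurons helps a two-layer ReLU neural tangent kernel (NTK) model that already fits its training data. For $n$ uniform inputs on the circle, we determine the test error of the min $\ell_2$-norm solution as the width $p\gg n^{3/2}$ grows. Without noise, the error for a smooth non-constant even ground truth is not monotone. It starts at order $n^{-4}$, \emph{rises} like $p^3/n^9$ to a peak of order $n^{-3}$ at $p\asymp n^2$, and returns to order $n^{-4}$ only at $p\asymp n^3$. We give exact constants on both sides of the peak. With noise of variance $\sigma^2$, the error has order $n$ throughout $n^{3/2}\ll p\ll n^2$ and then drops to $2\sigma^2/3$. With limiting probability at least $1/2$, a single added neuron causes the whole drop. Both effects come from pairs of training inputs that no activation boundary separates.
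\end{abstract}

\section{Introduction}

The double-descent picture \cite{belkin} suggests that, once a model can fit its training data, making it larger lowers its test error. Ju, Lin, and Shroff \cite{ju} examined this picture for the NTK model \cite{jacot} of a bias-free two-layer ReLU network with $p$ neurons and $n$ samples in a fixed dimension $d$. They proved an upper bound on the test error of the min $\ell_2$-norm solution that decreases with $p$, and illustrated it by experiments on the circle ($d=2$). On the circle their theorem requires $p\gg n^2$. The solution, however, already exists when $p\gg n^{3/2}$. Does the error descend in between?

In this paper we show that it need not. The following table gives the order of the test mean squared error (MSE).
\begin{center}
\begin{tabular}{l|cccc}
 & $n^{3/2}\ll p\ll n^{5/3}$ & $n^{5/3}\ll p\ll n^2$ & $n^2\ll p\ll n^3$ & $p\gg n^3$\\\hline
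even ground truth, no noise & $n^{-4}$ & $p^3/n^9$ & $1/(np)$ & $n^{-4}$\\
noise of variance $\sigma^2$ & $n$ & $n$ & $2\sigma^2/3$ & $2\sigma^2/3$
\end{tabular}
\end{center}

There are two main insights. First, \emph{extra width can hurt by a factor of order $n$, even without noise} (Theorem~\ref{th.clean}). For an even ground truth, the descent in the range covered by \cite{ju} is the far side of a peak. That peak lies polynomially far beyond the width at which interpolation begins. Second, \emph{with noise the descent is a jump} (Theorem~\ref{th.noise} and Corollary~\ref{co.one}). In the terminology of \cite{mallinar}, one neuron can turn catastrophic overfitting into tempered overfitting.

The two effects have one cause. If no activation boundary falls between two neighboring training inputs, their labels dictate the slope of the model there. Clean labels dictate the correct slope, and this constraint is useful. Noisy labels can dictate a slope of order $n^2$. The last such pairs disappear when $p\asymp n^2$.

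In high dimension the situation is different. Montanari and Zhong \cite{montanari} show that the NTK model behaves like its infinite-width limit once $pd$ exceeds $n$ by logarithmic factors. Adlam and Pennington \cite{adlam} find a second peak for the NTK when dimension, width, and sample size are proportional, and attribute it to the top-layer features. Other kinds of multiple descent appear in \cite{dascoli,chen}. Our model has no top-layer features, its dimension is fixed, and its peak occurs at a width quadratic in $n$. In fixed dimension, \cite{karhadkar1,karhadkar2,becchetti} give widths that guarantee full rank or a bound on the smallest eigenvalue, but they do not determine the test error.

The closest results on test error concern one-dimensional inputs. Lai et al.\ \cite{lai} show, for equally spaced data, that the infinite-width NTK interpolant is close to linear interpolation. This suggests the value $2\sigma^2/3$ for random data; our contribution there is to find when that value is reached and what happens before. Joshi, Vardi, and Srebro \cite{joshi} show that close noisy samples cause catastrophic overfitting for minimum-norm ReLU networks of unrestricted width. We also use three known ideas: describing univariate ReLU models by splines \cite{williams}, counting activation boundaries between samples \cite{karhadkar1}, and attributing the decay in $p$ to the variance of the initialization \cite{geiger}. To our knowledge, the ascent, the plateau, and the one-neuron jump are new.

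\section{Problem Setup}

We use the model of \cite{ju} with $d=2$. The inputs $\X_1,\dots,\X_n$ and the directions of the initial weights $\mathbf V_0[1],\dots,\mathbf V_0[p]$ are independent and uniform on the unit circle. The labels are $y_i=f(\X_i)+\epsilon_i$. The NTK model is
\[
\hat f(\x)=\sum_{j=1}^p \bm 1_{\{\x^T\mathbf V_0[j]>0\}}\,\x^T\mathbf W[j],
\]
where $\mathbf W\in\mathbb R^{2p}$ has the smallest $\ell_2$-norm subject to $\hat f(\X_i)=y_i$ for all $i$. We study the random variable $\MSE=\E_{\x}(\hat f(\x)-f(\x))^2$, where only the uniform test input $\x$ is averaged out.

Let $\x(\theta)=(\cos\theta,\sin\theta)^T$. The model can only represent sums of an even function and a linear function. We therefore take
\[
f(\x(\theta))=f_e(\theta)+\ell^T\x(\theta),\qquad g:=f_e''+f_e,
\]
where $\ell\in\mathbb R^2$ and $f_e$ is $\pi$-periodic and $C^3$. For $\pi$-periodic $\phi$, let $\|\phi\|^2=\frac1\pi\int_0^\pi\phi^2$.

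Keep the first sample first and reorder the others so that $\X_i=\eta_i\x(\theta_i)$, where $\eta_i=\pm1$, $\theta_1\in[0,\pi)$, and $\theta_1<\dots<\theta_n<\theta_1+\pi$. Set $\theta_{i+n}=\theta_i+\pi$ and $\eta_{i+n}=-\eta_i$. Write the direction of $\mathbf V_0[j]$ as $s_j\x'(t_j)$ with $s_j=\pm1$ and $t_j\in[\theta_1,\theta_1+\pi)$. Neuron $j$ switches at the \emph{breakpoint} $t_j$ (mod $\pi$). The signs $\eta_1,\dots,\eta_n,s_1,\dots,s_p$ are independent fair signs, independent of all the angles.

\begin{definition}
The $i$-th \emph{gap} is $I_i=(\theta_i,\theta_{i+1})$. It has length $h_i$ and contains $N_i$ breakpoints. Let $\cK=\{i\le n:N_i=0\}$ be the set of \emph{empty} gaps. An empty gap $k$ is a \emph{twin gap} if $\eta_k=\eta_{k+1}$, and a \emph{mirror gap} otherwise.
\end{definition}
The two inputs at a twin gap have the same activation pattern. At a mirror gap they have complementary patterns.

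All limits are taken as $n\to\infty$, with $f$ and the noise level fixed. We write $A\lesssim B$ if $A/B$ is bounded in probability, and $A\asymp B$ if also $B\lesssim A$. We write $A\ll B$ or $A=o(B)$ if $A/B\to0$ in probability, and $A\sim B$ if $A/B\to1$ in probability. The notation $A=\tO(B)$ means $|A|\lesssim B\ln^Cn$ for some constant $C$.

We always assume $p\gg n^{3/2}$. Then $\hat f$ exists with high probability (Proposition~\ref{pr.split}). This is the natural range: three inputs with one activation pattern cannot be given arbitrary labels, and the expected number of such triples has order $n^3/p^2$.

\section{Width and Generalization Performance}

Let $q_\infty$ be the $\pi$-periodic solution of $q_\infty-q_\infty''=g'$.

\begin{theorem}\label{th.clean}
Assume that there is no noise and that $f_e$ is not constant.

\textbf{(a)} If $n^{3/2}\ll p\ll n^2$, then
\[
\MSE\sim\underbrace{\frac{\pi^4\|g\|^2}{n^4}}_{\text{Term 1}}
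+\underbrace{\frac{\pi^6\|g'\|^2}{3}\cdot\frac{p^3}{n^9}}_{\text{Term 2}}
+\underbrace{\frac{2|\ell|^2}{3np}}_{\text{Term 3}}.
\]

\textbf{(b)} If $p\asymp n^2$, then $\MSE\asymp n^{-3}$.

\textbf{(c)} If $p\gg n^2$, then
\[
\MSE\sim\underbrace{\frac{\pi^4\|g+2q_\infty'\|^2}{n^4}}_{\text{Term 4}}
+\underbrace{\frac{\pi^2\|q_\infty\|^2}{3np}}_{\text{Term 5}}
+\underbrace{\frac{2|\ell|^2}{3np}}_{\text{Term 3}}.
\]
\end{theorem}

All four function norms above are positive. Indeed, at an even frequency $k$, the maps $f_e\mapsto g$ and $g\mapsto g+2q_\infty'$ have the non-zero multipliers $1-k^2$ and $(1-k^2)/(1+k^2)$. We discuss three points.

\textbf{(i) Ascent in the overparameterized region.} Let $\ell=0$, as for the learnable functions $(\bm a^T\x)^{2k}$ in \cite{ju}. Term~2 overtakes Term~1 at $p\asymp n^{5/3}$. For $n^{5/3}\ll p\ll n^2$, doubling the width multiplies the error by $8+o(1)$. A model with $n^{1.6}$ neurons is polynomially more accurate than one with $n^{2.9}$ neurons. If $\ell\ne0$, then Term~3 hides the polynomial ascent. The transition still increases $np\cdot\MSE$ by $\pi^2\|q_\infty\|^2/3$.

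\textbf{(ii) The final descent.} Up to arbitrarily small powers of $n$ and $p$, the noiseless bound of \cite{ju} on the squared error is $n^{-1}+n^3/p$ when $d=2$. For our smooth ground truths, part (c) shows that the true order is $n^{-4}+1/(np)$. The error settles at Term~4 exactly when $p\gg n^3$.

\textbf{(iii) Noisy labels.} The noise term in \cite{ju} bounds the squared error by roughly $n^4\sigma^2$, while the experiments there show little dependence on $n$. The next theorem gives a limit that does not depend on $n$, and shows that it fails below width $n^2$.

\begin{theorem}\label{th.noise}
Let $f$ be as in Theorem~\ref{th.clean}, or $f=0$. Let the $\epsilon_i$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs and weights.

\textbf{(a)} If $n^{3/2}\ll p\ll n^2$, then $\MSE\asymp n$.

\textbf{(b)} If $p\asymp n^2$, then $\MSE\gtrsim n$ on the event that a twin gap exists.

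\textbf{(c)} If $p\gtrsim n^2$, then $\MSE=2\sigma^2/3+o(1)$ on the event $\cK=\varnothing$. This event has probability at least $1-n^2/p$.
\end{theorem}

Parts (b) and (c) apply at the same widths, so the transition can be very abrupt.

\begin{corollary}\label{co.one}
In the setting of Theorem~\ref{th.noise}, keep the data fixed and add neurons one at a time. Let $p^*$ be the first width with no empty gap. Then $\Pr\{p^*\le tn^2\}\to e^{-1/t}$ for every $t>0$, and $\MSE(p^*)\to2\sigma^2/3$ in probability. With probability $1/2$ the last empty gap is a twin gap, and on that event $\MSE(p^*-1)\gtrsim n$.
\end{corollary}

\section{What Exactly Does an Empty Gap Do?}

Write $\mathbf W[j]=\frac\pi ps_jb_j$, and give $\bb=(b_j)\in(\mathbb R^2)^p$ the inner product $\langle\bb,\tilde\bb\rangle=\frac\pi p\sum_jb_j^T\tilde b_j$. Minimizing $\|\bb\|$ is the same as minimizing $\|\mathbf W\|_2$. Since $\x'(t)^T\x(\theta)=\sin(\theta-t)$, the output at $\x(\theta)$ is $(\sL\bb+U(\theta))^T\x(\theta)$, where
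\[
\sL\bb=\frac\pi{2p}\sum_js_jb_j,\qquad U(\theta)=\frac\pi{2p}\sum_j\sgn(\sin(\theta-t_j))\,b_j .
\]
The function $U$ jumps by $\frac\pi pb_j$ at $t_j$ and satisfies $U(\theta+\pi)=-U(\theta)$. Thus $U^T\x$ is the even part of the output. In this section we fit labels with this part alone.

Put $\x_i=\x(\theta_i)$, $U_i=U(\theta_i)$, $m_i=\pi N_i/p$, and $\rho_i=m_i/h_i$. Let $\rho$ be the function equal to $\rho_i$ on $I_i$. Define $\sE\bb=(U_i^T\x_i)_{i\le n}$. Every sequence with $U_{i+n}=-U_i$, and with $U_k=U_{k+1}$ for $k\in\cK$, arises from some $\bb$. The shortest such $\bb$ has $b_j=(U_{i+1}-U_i)/m_i$ for $t_j\in I_i$. Hence, if no two empty gaps are adjacent, $\sE$ is onto, and its pseudo-inverse $\sR$ satisfies
\begin{equation}\label{eq.energy}
\|\sR y\|^2=\min\Big\{\sumn\frac{|U_{i+1}-U_i|^2}{m_i}\ :\ U_i^T\x_i=y_i\text{ for all }i,\ \ U_k=U_{k+1}\text{ for }k\in\cK\Big\}.
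\end{equation}
At an empty gap, the two labels determine the whole vector $U_k$.

Now take $y_i=f_e(\theta_i)+z_i$ with an arbitrary $z\in\mathbb R^n$, and let $\bb=\sR y$. Let $\bar U$ be the piecewise linear interpolant of the $U_i$, and let $F=f_e\x+f_e'\x'$. Define the \emph{value error} and the \emph{slope error} by
\[
e=(\bar U-F)^T\x,\qquad q=(\bar U-F)^T\x'.
\]

\begin{proposition}\label{pr.ode}
We have $b_j=B(t_j)$ for a function $B$ that equals a constant $B_i$ on each $I_i$. The function $\beta=B^T\x'$ is continuous and $\pi$-periodic, and
\begin{equation}\label{eq.ode}
e'=q-\rho\beta',\qquad q'=\rho\beta-g-e,\qquad e(\theta_i)=z_i .
\end{equation}
Inside each gap, $\beta^2+\beta'^2=|B_i|^2$, $\beta''=-\beta$, and $e''+e=2\rho\beta-g$.
\end{proposition}
\begin{proof}
Since $\bb$ lies in the range of $\sE^*$, we may take $B(t)=\frac12\sum_i\alpha_i\sgn(\sin(\theta_i-t))\x_i$ for some $\alpha\in\mathbb R^n$. Its jump at $\theta_i$ is parallel to $\x_i$, so $\beta$ is continuous. The identities follow from $\bar U'=\rho B$, $F'=g\x'$, and $\x''=-\x$.
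\end{proof}

Eq.~\eqref{eq.ode} has the following interpretation. Each neuron contributes a kink of size $\frac\pi p\beta$ and a jump of size $-\frac\pi p\beta'$. The kinks build up the slope between breakpoints, and the jumps make up for the slope error $q$. These jumps sit at random places between the training inputs, which costs a test error of order $\|q\|^2/(np)$.

When $\rho\approx1$ and $e\approx0$, Eq.~\eqref{eq.ode} becomes $q-q''=g'$. On an empty gap, however, $e'=q$, so the mean of $q$ there is $(z_{k+1}-z_k)/h_k$. Each empty gap therefore acts as a \emph{boundary condition} for the slope error.

\section{Proof Sketch of Theorems~\ref{th.clean} and~\ref{th.noise}}

We first restore the linear part. Let $\sZ\delta=(\delta^T\X_i)_{i\le n}$ for $\delta\in\mathbb R^2$, and define
\[
\sT=\sR\sZ,\quad \Pi=\sR\sE,\quad \bb^0=\sR\,(f_e(\theta_i)+\epsilon_i)_{i\le n},\quad \kappa=n^2/p,\quad \zeta=\sqrt{n/p}.
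\]
Let $\lambda$ be the smallest eigenvalue of $\sT^*\sT$. Let $\gamma$ be the norm of the projection of $\bb^0$ onto the range of $\sT$.

\begin{proposition}\label{pr.split}
With high probability, the min $\ell_2$-norm solution exists and equals
\[
\bb=\bb^c+(I-\Pi)\sL^*M,\qquad \bb^c=\bb^0-\sT\Delta,
\]
where $\Delta=\sL\bb-\ell$ and $M\in\mathbb R^2$. For all $\delta\in\mathbb R^2$,
\begin{equation}\label{eq.stat}
|\langle\bb^c,\sT\delta\rangle|\lesssim|M|\big(|\delta|+p^{-1/2}\|\sT\delta\|\big).
\end{equation}
Moreover,
\begin{align}
\|\sT\Delta\|&\lesssim\gamma+(\lambda^{-1/2}+p^{-1/2})(|\ell|+p^{-1/2}\|\bb^0\|),\label{eq.TD}\\
|M-4\ell/\pi|&\lesssim\zeta^2|\ell|+|\Delta|+p^{-1/2}(1+\|\bb^0\|).\label{eq.M}
\end{align}
\end{proposition}

The trained weights depend on which gap contains each breakpoint, but not on its position in that gap. Averaging over these positions gives the next result. Let $\bar q_i$ be the mean of $q$ on $I_i$, and put
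\[
\mu_i=\frac{n h_i^3}{2\pi^2m_i}\quad(i\notin\cK),\qquad [q]^2=\sumn\mu_i\bar q_i^{\,2}.
\]

\begin{proposition}\label{pr.risk}
Let $e$ and $q$ belong to $\bb^c$, so that $z=\epsilon-\sZ\Delta$. Define
\[
\Sigma=\|e\|^2+\frac{|\Delta|^2}2+\frac{\pi^2}{3np}\Big([q]^2+\frac{|M|^2}8\Big).
\]
Then
\begin{equation}\label{eq.risk}
\sqrt{\MSE}=(1+o(1))\sqrt\Sigma+\tO\Big(\zeta|z|_\infty+\frac{\|\bb^c\|}{\sqrt{n^3p}}+\frac{\|q\|_\infty}{n\sqrt p}\Big).
\end{equation}
\end{proposition}

It remains to estimate $[q]$, a discrete version of $\|q\|$. When $p\ll n^2$ there are about $\kappa$ empty gaps, at distances of order $1/\kappa$. Without noise, $q$ nearly vanishes at each of them, so it has size $\kappa^{-2}$. This gives $\kappa^{-4}/(np)=p^3/n^9$. With noise, the shortest empty gap forces $|q|\asymp n^2$ on an arc of length of order $1/\kappa$. This gives $n^4\kappa^{-1}/(np)=n$, whatever the value of $p$.

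The main difficulty is that a linear error $\Delta$ as small as $n^{-2}$ can change the boundary values at mirror gaps. Appendices~\ref{ap.clean} and~\ref{ap.noise} control this effect and complete the proofs.

\section{Conclusions}

On the circle, the test error of the overfitted NTK model is governed by its empty gaps. Filling them raises the noiseless error of an even ground truth by a factor of order $n$, and lowers the noisy error by a factor of the same order. These results are asymptotic, and they concern the linearized model with $d=2$ only. Two directions remain open. One is data on curves in higher dimensions, where unseparated pairs are again common. The other is the nonlinear network, whose breakpoints move during training.

\appendix
\section{Extra Notations}

Arcs are taken modulo $\pi$. Let $K=|\cK|$ and $h=\max_ih_i$, and let $c_k$ be the midpoint of $I_k$. A \emph{piece} $P$ is a maximal arc made of consecutive non-empty gaps. If $K=0$, the only piece is the whole circle. Let $\Lambda=\max_P|P|$. A node $\theta_i$ is \emph{free} if neither adjacent gap is empty.

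For an arc $J$, let $\nu(J)=\int_J\rho$, and let $\mu(J)$ be the sum of $\mu_i$ over the non-empty gaps in $J$. Let $\mathcal E_J$ be the part of the optimal sum in Eq.~\eqref{eq.energy} that comes from $J$. If $J$ is a union of gaps, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.cs}
|\bar U(t)-\bar U(t')|^2\le\nu(J)\mathcal E_J\quad(t,t'\in J),\qquad \sup|\bar U|\le\|\bb\|.
\end{equation}
For $\bb=\sT\delta$ and $k\in\cK$, solving the two label equations gives $U_k=\eta_kA_k\delta$. At a twin gap $A_k=I$, and at a mirror gap
\begin{equation}\label{eq.A}
A_k\delta=-\cot(h_k/2)\,(\delta^T\x(c_k))\,\x'(c_k)-\tan(h_k/2)\,(\delta^T\x'(c_k))\,\x(c_k).
\end{equation}
Let $\tilde z$ interpolate $z$ and solve $\tilde z''+\tilde z=0$ in every gap. When $h\le1$, we have $\|\tilde z\|_\infty\le2|z|_\infty$.

We write $\langle\phi\rangle=\frac1\pi\int_0^\pi\phi$, and $\|\phi\|_{BV}$ for $\sup|\phi|$ plus the total variation over a period. Estimates stated for all gaps, pieces, vectors, or functions hold with one common implied factor. We often use that $A\ge0$ implies $A\lesssim\E[A\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$. The assumption $p\gg n^{3/2}$ means $\kappa\ll\sqrt n$ and $\zeta\ll n^{-1/4}$.

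\section{Some Useful Supporting Results}

\subsection{Estimates for the gaps}

\begin{lemma}\label{le.gaps}
\textbf{(i)} $\E K\le\kappa$, and $K\sim\kappa$ if $\kappa\to\infty$. The expected number of pieces of length at most $s$ between two different empty gaps is at most $s\kappa^2$. With high probability, no two empty gaps are adjacent and every piece has length at least $1/n$.

\textbf{(ii)} $h=\tO(1/n)$ and $\sum_ih_i^{-4/3}\lesssim n^{8/3}$. With high probability, every arc $J$ between two nodes satisfies
\[
|\nu(J)-|J||\le C\sqrt{|J|\ln n/p}+C\ln n/p .
\]
Hence $m_i=\tO(1/n)$ and $\nu(P)=|P|(1+\tO(\zeta))$. Also, $h_k=\tO(1/p)$ for $k\in\cK$ and $1/\rho_i=\tO(1)$ for $i\notin\cK$.

\textbf{(iii)} We have $\int_0^\pi(\rho-1)^2\lesssim\zeta^2$ and
\[
\sumn\frac{h_i^2}{m_i}\lesssim1,\quad \sumn\Big|\frac1{\rho_i}-1\Big|\lesssim n\zeta,\quad \max_{i\notin\cK}\frac1{m_i}\lesssim n^2,\quad \sumn\frac1{m_i}=\tO(n^2).
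\]

\textbf{(iv)} If $\kappa\asymp1$, then $h_k\lesssim n^{-2}$ and $m_{k\pm1}\gtrsim1/n$ for all $k\in\cK$. If $\kappa\to\infty$, the shortest twin gap and the two shortest mirror gaps have length $\lesssim n^{-2}$.
\end{lemma}
\begin{proof}
We can write $h_i=\pi\xi_i/\sum_l\xi_l$ with i.i.d.\ standard exponentials $\xi_i$, and each $h_i$ has density at most $n$. The vector $(N_i)$ is uniform on the non-negative integer vectors with sum $p$. Thus $r$ given gaps are all empty with probability
\begin{equation}\label{eq.BE}
\prod_{l=1}^r\frac{n-l}{n+p-l}\le(n/p)^r,
\end{equation}
and any other prescribed counts in these gaps are no more likely. Any $n-1$ of the products $\eta_i\eta_{i+1}$ are independent fair signs.

(i) Eq.~\eqref{eq.BE} gives $\E K\le\kappa$, $\E K\sim\kappa$, and $\operatorname{Var}K\le\E K$. It also bounds the probability of adjacent empty gaps by $\kappa^2/n\to0$. A piece between two different empty gaps involves four samples. Summing over them bounds the expected number of short pieces by
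\[
n^4\,\frac s\pi\Big(\int_0^\infty e^{-pu/\pi}\frac{du}\pi\Big)^2\le s\kappa^2 .
\]
Taking $s=1/n$ gives the last claim.

(ii) The bound on $h$ follows from the exponential representation. With probability at least $1-\varepsilon$, all $h_i\ge\varepsilon n^{-2}$. On this event the mean of $\sum h_i^{-4/3}$ is at most $3\varepsilon^{-1/3}n^{8/3}$. For the arcs, condition on the inputs and use Bernstein's inequality with a union bound. In particular $h_i\le2m_i+C\ln n/p$, while $m_i\ge\pi/p$ for $i\notin\cK$.

(iii) Given the inputs, $N_i$ is binomial with mean $a=ph_i/\pi$. Hence
\[
\operatorname{Var}N_i\le a,\qquad \E[N_i^{-2};N_i\ge1]\le\E\frac6{(N_i+1)(N_i+2)}\le\frac6{a^2}.
\]
Together with Cauchy--Schwarz and $\E h_i^{-1/2}\le C\sqrt n$, these give the first three bounds in expectation. Next, each value of $N_i$ has probability at most $n/p$. So the probability that some $N_i$ lies in $[1,\varepsilon p/n^2]$ is at most $\varepsilon$. For the same reason, $\sum_i m_i^{-1}\bm1\{N_i\ge p/n^3\}$ has mean at most $Cn^2\ln n$.

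(iv) We have $\E\sum_{k\in\cK}h_k\le C\kappa/p$. By Eq.~\eqref{eq.BE}, the probability that some empty gap has a neighbor with at most $\varepsilon p/n$ breakpoints is at most $2\varepsilon\kappa+o(1)$. For the second claim, fix $r$. The $r$ shortest gaps have length $\lesssim n^{-2}\ll1/p$, so they are all empty with high probability. Their types are independent and fair. Now let $r$ be large.
\end{proof}

\begin{lemma}\label{le.lln}
Let $\chi$ be $C^1$ with polynomially bounded derivative, and let $\xi$ be standard exponential. Uniformly in $\phi$,
\begin{equation}\label{eq.lln}
\Big|\frac1n\sum_i\chi(nh_i/\pi)\phi(\theta_i)-\E\chi(\xi)\,\langle\phi\rangle\Big|\lesssim n^{-1/2}\|\phi\|_{BV}.
\end{equation}
If the sum is restricted to $\eta_i\ne\eta_{i+1}$, the main term is halved. Also, for any points $u_i\in\bar I_i$,
\begin{equation}\label{eq.mu}
\Big|\sumn\mu_i\phi(u_i)-\langle\phi\rangle\Big|\lesssim n^{-1/2}\|\phi\|_{BV}+\tO(\zeta)\sup|\phi|.
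\end{equation}
\end{lemma}
\begin{proof}
Replacing $nh_i/\pi$ by $\xi_i$ costs $\lesssim n^{-1/2}\sup|\phi|$. By Kolmogorov's maximal inequality, both $\frac1n\sum_{i\le r}(\chi(\xi_i)-\E\chi(\xi))$ and $\theta_{r+1}-\theta_1-\pi r/n$ have size $\lesssim n^{-1/2}$, uniformly in $r$. Summation by parts gives Eq.~\eqref{eq.lln}. The same argument applies with the independent marks $\eta_i\eta_{i+1}$, $i<n$.

For Eq.~\eqref{eq.mu}, take $\chi(s)=s^2/2$. Moving $\theta_i$ to $u_i$ costs at most $nh^2\|\phi\|_{BV}$. Dropping the empty gaps and inserting the factors $1/\rho_i$ costs $\lesssim nh^2(K+n\zeta)\sup|\phi|$.
\end{proof}

\begin{lemma}\label{le.pieces}
Let $\kappa\to\infty$, and let $a_P$ be the left end of $P$. Then $\Lambda\lesssim\ln\kappa/\kappa$. For a fixed continuous $\phi$ and $r\in\{4,5\}$,
\[
\sum_P|P|^r\phi(a_P)=r!\,\pi^r\kappa^{1-r}(\langle\phi\rangle+o(1)).
\]
\end{lemma}
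\begin{proof}
Given $K$ and $\theta_1$, the set $\cK$ is a uniform $K$-subset of $\{1,\dots,n\}$. Since $K^2\ll n$, we can couple it with high probability to $\{\lceil nu_l/\pi\rceil\}$, where $u_1,\dots,u_K$ are i.i.d.\ uniform on $(0,\pi)$. The largest circular spacing of the $u_l$ is $\lesssim\ln K/K$. Bernstein's inequality gives $\theta_{i+l}-\theta_i=\pi l/n+\tO(\sqrt l/n)$ for all $i$ and $1\le l\le n$. So the lengths $|P|$ equal the spacings up to $\tO((n\kappa)^{-1/2})\ll1/\kappa$, and the points $a_P$ equal $\theta_1+u_l+o(1)$. Apply Eq.~\eqref{eq.lln} to these $K$ uniform points, approximating $\phi$ uniformly by smooth functions.
\end{proof}

\subsection{Consequences of Proposition~\ref{pr.ode}}

\begin{lemma}\label{le.basic}
In the setting of Proposition~\ref{pr.ode}, the following hold for all $z$.

\textbf{(i)} $\|q\|_{BV}\le C(1+\|\bb\|)$. With $S=\|\bb\|+\|g\|_\infty$, we have $\|e-\tilde z\|=\tO(n^{-2})S$ and $\|e-\tilde z\|_\infty=\tO(n^{-3/2})S$.

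\textbf{(ii)} On a non-empty gap, $|\beta'-\bar q_i/\rho_i|\le2|z|_\infty/m_i+h_i\sup_{I_i}|\beta|$.

\textbf{(iii)} With $D_k=B_{k-1}-B_{k+1}$, for all $\delta\in\mathbb R^2$,
\[
\Big|\langle\bb,\sT\delta\rangle-\sum_{k\in\cK}\eta_kD_k^TA_k\delta\Big|\lesssim\big((1+\|\bb\|)(1+n\zeta)+\tO(n^2)|z|_\infty\big)|\delta|.
\]

\textbf{(iv)} Let $\psi$ be Lipschitz on a piece $P$ and vanish at its ends (or be periodic, if $K=0$). Then
\[
\int_P(q'\psi'+q\psi-g'\psi)=\int_P(\rho-1)(\beta\psi)'-2\int_Pe\psi'.
\]

\textbf{(v)} If $\beta$ converges uniformly on the pieces to a fixed $C^1$ function $\beta_*$, then
\[
\|e-\tilde z\|^2=\pi^4n^{-4}(\|2\beta_*-g\|^2+o(1)).
\]
\end{lemma}
\begin{proof}
(i) By Eq.~\eqref{eq.cs}, $|e|,|q|\le\|\bb\|+C$. Also $\int\rho|\beta|\le\sqrt\pi\|\bb\|$, so Eq.~\eqref{eq.ode} bounds the variation of $q$. The function $r=e-\tilde z$ vanishes at the nodes and solves $r''+r=2\rho\beta-g$ in each gap. Hence $|r|\le C(h_im_i|B_i|+h_i^2\|g\|_\infty)$ on $I_i$. Now use $\sum m_i|B_i|^2=\|\bb\|^2$.

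(ii) Integrating $e'=q-\rho\beta'$ shows that the mean of $\beta'$ on $I_i$ is $\bar q_i/\rho_i-(z_{i+1}-z_i)/m_i$. Then use $\beta''=-\beta$.

(iii) Let $U^\delta$ belong to $\sT\delta$. We have $\langle\bb,\sT\delta\rangle=\sumn B_i^T(U^\delta_{i+1}-U^\delta_i)$. Summing by parts gives the displayed sum over $\cK$, plus
\[
\sum_{\theta_i\text{ free}}\big(\beta'(\theta_i+)-\beta'(\theta_i-)\big)\,\delta^T\X_i .
\]
By (ii), the absolute values of these jumps of $\beta'$ add up to at most
\[
\|q\|_{BV}+2\sumn\big(\|q\|_\infty|1/\rho_i-1|+2|z|_\infty/m_i+h_i|B_i|\big).
\]
Apply Lemma~\ref{le.gaps}(iii), noting that $\sumn h_i|B_i|\le(\sumn h_i^2/m_i)^{1/2}\|\bb\|$.

(iv) Substitute $q'+g=\rho\beta-e$ and $q=e'+\rho\beta'$, and integrate by parts. Since $\beta$ is continuous, $\int_P(\beta\psi)'=0$.

(v) On $I_i$, the function $r$ differs from $-\frac12(2\beta_*-g)(\theta_i)(t-\theta_i)(\theta_{i+1}-t)$ by at most $Ch_i^2(o(1)+|\rho_i-1|)$. The squared parabola has integral $(2\beta_*-g)^2(\theta_i)h_i^5/120$. Use Eq.~\eqref{eq.lln} with $\chi(s)=s^5$, together with $\sum h_i^5(\rho_i-1)^2\lesssim h^4\zeta^2\ll n^{-4}$.
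\end{proof}

\subsection{Estimation of certain norms}

\begin{lemma}\label{le.norms}
\textbf{(i)} Without noise, $\|\bb^0\|\lesssim1$.

\textbf{(ii)} $\lambda\gg n^2$. If $\kappa\to\infty$, then $\lambda\gtrsim n^4\kappa$.

\textbf{(iii)} Let $\kappa\gtrsim1$, and let $\epsilon$ be zero or as in Theorem~\ref{th.noise}. On the event $K\ge1$, for all $z$ with $|z_i|\le1+|\epsilon_i|$, the solution $\sR z$ (with $f_e=0$) satisfies
\[
\|\sR z\|^2\lesssim n^4\kappa,\qquad\|q\|_\infty^2\lesssim n^4,\qquad[q]^2\lesssim n^4/\kappa .
\]
\end{lemma}
\begin{proof}
(i) In Eq.~\eqref{eq.energy}, choose $U_i=F(\theta_i)$ at the free nodes. On an empty gap, $e$ vanishes at both ends, $e''+e=-g$, and $e'=q$. So $|U_k-F|\le Ch_k$ there. Since $m_i\ge\pi/p$, the resulting sum is at most $C\sumn h_i^2/m_i+Cp\sum_{k\in\cK}h_k^2\lesssim1$.

(ii) Let $\bb=\sT\delta$ with $|\delta|=1$. If $\eta_i\ne\eta_{i+1}$, the label equations give
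\[
2|\delta^T\x_i|\le|U_{i+1}-U_i|+h_i(1+\|\bb\|).
\]
Summing over the non-empty gaps of this kind yields $\sum(\delta^T\x_i)^2/m_i\lesssim1+\|\bb\|^2$. Fix a smooth $\chi$ with compact support in $(0,\infty)$ and $0\le\chi(s)\le1/s$. With high probability, every gap with $\chi(nh_i/\pi)>0$ has $0<m_i\le2h_i$. By Lemma~\ref{le.lln}, the last sum is at least $\frac{n^2}{8\pi}(\E\chi(\xi)-o(1))$. Since $\E\chi(\xi)$ can be arbitrarily large, $\lambda\gg n^2$.

Now let $\kappa\to\infty$, and let $k,k'$ be the two shortest mirror gaps. The triples $(h_i,N_i,\eta_i\eta_{i+1})$ are exchangeable, so given their unordered collection, their order is uniform. Since $\theta_i=\theta_1+\pi i/n+o(1)$, it follows that $|\sin(c_k-c_{k'})|\gtrsim1$. If there are $K_+\asymp\kappa$ twin gaps, then the $\nu$-mass between $k$ and the next twin gap has conditional mean $\pi/(K_++1)$. Eq.~\eqref{eq.cs} therefore gives $|A_k\delta|\lesssim1+\kappa^{-1/2}\|\bb\|$, and likewise for $k'$. On the other hand, $|A_k\delta|+|A_{k'}\delta|\gtrsim n^2$ by Eq.~\eqref{eq.A} and Lemma~\ref{le.gaps}(iv). Thus $\|\bb\|^2\gtrsim n^4\kappa$.

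(iii) Put $\Xi_k=(2+|\epsilon_k|+|\epsilon_{k+1}|)^2/h_k^2$, so that $|U_k|^2\le C\Xi_k$ for $k\in\cK$. Let $\Xi_P$ be the sum of $\Xi_k$ over the two ends of $P$. The minimization in Eq.~\eqref{eq.energy} separates over the pieces. On $P$, try $U_i=z_i\x_i+w_i\x'(\theta_i)$, where $w_i$ interpolates its prescribed end values linearly in $\nu$-mass. Then
\[
|U_{i+1}-U_i|\le|z_i|+|z_{i+1}|+C\sqrt{\Xi_P}\,(m_i/\nu(P)+h_i).
\]
By Lemma~\ref{le.gaps}(iii) and Eq.~\eqref{eq.cs}, the minimizer therefore satisfies
\[
\mathcal E_P\lesssim\frac{\Xi_P}{\nu(P)}+\ln n\sum_{I_i\subset P}\frac1{m_i},\qquad \sup_P|\bar U|^2\lesssim\Xi_P+\tO(n^2).
\]
It suffices to bound $\sum_P\alpha_P\Xi_P$ for $\alpha_P=1/\nu(P)$, $\alpha_P=1$, and $\alpha_P=\mu(P)$.

Condition on all $N_i$, the lengths of the non-empty gaps, and the unordered lengths of the empty gaps. The $\alpha_P$ are then fixed, and the empty lengths are assigned uniformly at random. By subadditivity of $s^{2/3}$, the conditional mean of $(\sum_P\alpha_P\Xi_P)^{2/3}$ is at most $C\sum_ih_i^{-4/3}\cdot\frac1K\sum_P\alpha_P^{2/3}$. Hence
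\[
\sum_P\alpha_P\Xi_P\lesssim n^4\Big(\frac1K\sum_P\alpha_P^{2/3}\Big)^{3/2}.
\]
Here $K\asymp\kappa$. Splitting at $|P|=1/\kappa$ and using Lemma~\ref{le.gaps}(i) gives $\sum_P|P|^{-2/3}\lesssim\kappa^{5/3}$, which settles the first choice. The second is immediate. The third follows from Jensen's inequality and $\sum\mu_i\lesssim1$.
\end{proof}

\section{Proof of Proposition~\ref{pr.split}}

If a unit vector $\bb$ is independent of the signs $s_j$, then $\E|\sL\bb|^2=\pi/(4p)$. So the restriction of $\sL$ to an $r$-dimensional subspace independent of these signs has norm $\lesssim\sqrt{r/p}$. Let $\Pi_0$ be the projection onto the vectors $\bb$ that are constant on each gap. Its range contains that of $\Pi$ and has dimension at most $2n$. We obtain
\begin{equation}\label{eq.L}
\|\sL\Pi_0\|\lesssim\zeta,\qquad|\sL\bb^0|\lesssim p^{-1/2}\|\bb^0\|,\qquad|\sL\sT\delta|\lesssim p^{-1/2}\|\sT\delta\|.
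\end{equation}
Since $(\sL^*M)_j=s_jM/2$, the matrix $\Gamma=\sL(I-\Pi)\sL^*$ satisfies $\|\Gamma-\frac\pi4I\|\lesssim\zeta^2$.

Fix $\Delta$. A vector with $\sL\bb=\ell+\Delta$ fits the data exactly when $\Pi\bb=\bb^0-\sT\Delta$. Such vectors exist because $\Gamma$ is invertible. The shortest one has the stated form, with
\begin{equation}\label{eq.Gamma}
\Gamma M=\ell+\Delta-\sL(\bb^0-\sT\Delta).
\end{equation}
Its squared norm is $\|\bb^0-\sT\Delta\|^2+M^T\Gamma M$. At the optimal $\Delta$, differentiation gives $\langle\bb^c,\sT\delta\rangle=M^T(\delta+\sL\sT\delta)$. This proves Eq.~\eqref{eq.stat}.

Put $a=\lambda^{-1/2}+p^{-1/2}\ll1$. Taking $\delta=\Delta$ gives $\|\sT\Delta\|\lesssim\gamma+a|M|$. Eq.~\eqref{eq.Gamma} gives $|M|\lesssim|\ell|+p^{-1/2}\|\bb^0\|+a\|\sT\Delta\|$. Together these imply Eq.~\eqref{eq.TD}. Since $\gamma\le\|\bb^0\|$, Eq.~\eqref{eq.Gamma} then implies Eq.~\eqref{eq.M}. \qed

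\section{Proof of Proposition~\ref{pr.risk}}

Even and odd functions are orthogonal, so $\MSE=|\Delta|^2/2+\|U^T\x-f_e\|^2$, where $U$ belongs to the full solution $\bb$. Condition on the data, the signs $s_j$, and the gap containing each $t_j$. Then $\bb$ is fixed, and the $t_j$ are independent and uniform in their gaps. On $I_i$, with $\tau=(\theta-\theta_i)/h_i$,
\[
U^T\x=\bar U^T\x+Y_i,\qquad Y_i(\theta)=\frac\pi p\sum_{t_j\in I_i}(\bm1_{\{t_j<\theta\}}-\tau)\,b_j^T\x(\theta).
\]
Extend $Y_i$ by zero to the other gaps. The $Y_i$ are independent and centered.

\textbf{Step 1: the mean.} Write $\bb=\bb^c+\bb^1+\bb^2$, where $\bb^1=(\Pi_0-\Pi)\sL^*M$ and $\bb^2=(I-\Pi_0)\sL^*M$. The part $\bb^2$ does not contribute to $\bar U$. The contribution of $\bb^1$ to $\bar U^T\x$ vanishes at the nodes. The proof of the bound on $\|e-\tilde z\|$ in Lemma~\ref{le.basic}(i) only uses constancy on gaps. It therefore bounds this contribution by $\tO(n^{-2}\zeta)|M|\ll\sqrt\Sigma$. Thus $\|\bar U^T\x-f_e\|=\|e\|+o(\sqrt\Sigma)$.

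\textbf{Step 2: the variance.} The conditional mean of $\|Y_i\|^2$ is
\[
v_i(\bb)=\frac\pi{p^2}\sum_{t_j\in I_i}\int_{I_i}\tau(1-\tau)(b_j^T\x)^2 .
\]
The quadratic form $V=\sum_iv_i$ satisfies $V(\cdot)\le h\|\cdot\|^2/p$. Also $V(\bb^c+\bb^2)=V(\bb^c)+V(\bb^2)$, because $\bb^2$ sums to zero in every gap. By Eq.~\eqref{eq.L}, the values of $V$ at $\Pi\sL^*M$ and $\Pi_0\sL^*M$ are $\tO(\zeta^2)|M|^2/(np)\ll\Sigma$. By Eq.~\eqref{eq.lln} and $\sum|m_i-h_i|\lesssim\zeta$,
\[
V(\sL^*M)=\frac1{4p}\sum_im_i\int_{I_i}\tau(1-\tau)(M^T\x)^2=(1+o(1))\frac{\pi^2|M|^2}{24np}.
\]
Next, $v_i(\bb^c)=\frac{m_i}p\int_{I_i}\tau(1-\tau)\beta'^2$. Lemma~\ref{le.basic}(ii) gives
\begin{equation}\label{eq.vi}
\sumn\Big(\sqrt{v_i(\bb^c)}-\sqrt{\frac{\pi^2\mu_i}{3np}}\,|\bar q_i|\Big)^2
\le\sumn\frac{h_im_i}p\Big(\frac{2|z|_\infty}{m_i}+h_i|B_i|\Big)^2
=\tO\Big(\zeta^2|z|_\infty^2+\frac{\|\bb^c\|^2}{n^3p}\Big).
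\end{equation}
So Eq.~\eqref{eq.risk} holds with $\MSE$ replaced by its conditional mean $\bar R$.

\textbf{Step 3: concentration.} For a sinusoid $\phi=b^T\x$ on an arc of length at most $1$, we have $\int\phi^2\le C\int\tau(1-\tau)\phi^2$. The constant is uniform because the rescaled sinusoids converge to the affine functions as the arc shrinks. Hence the squared norm of each summand of $Y_i$ is at most $C$ times its mean. Expanding the fourth moment gives $\E\|Y_i\|^4\le Cv_i(\bb)^2$.

It follows that the conditional variance of $\MSE$ is at most $C\bar R\max_iv_i(\bb)$. Therefore
\[
|\sqrt{\MSE}-\sqrt{\bar R}|\lesssim\max_i\sqrt{v_i(\bb)} .
\]
We have $\mu_i=\tO(1/n)$ and $v_i(\sL^*M)=\tO(|M|^2/(n^2p))$. By Step~2 and Eq.~\eqref{eq.vi}, this maximum is within the error allowed in Eq.~\eqref{eq.risk}. \qed

\section{Proof of Theorem~\ref{th.clean}}\label{ap.clean}

By Lemma~\ref{le.norms} and Proposition~\ref{pr.split}, the quantities $\|\bb^0\|$, $\|\sT\Delta\|$, $\|\bb^c\|$, and $|M|$ are all $\lesssim1$. Since $|z|_\infty\le|\Delta|$, the first two error terms in Eq.~\eqref{eq.risk} are $\ll\sqrt\Sigma+n^{-2}$. By Eq.~\eqref{eq.M} and $1/(np^2)\ll n^{-4}$, the $M$-term of $\Sigma$ equals $(1+o(1))\cdot\text{Term 3}+o(n^{-4}+|\Delta|^2)$. It remains to estimate $\Delta$, $e$, and $q$.

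\subsection{Proof of part (a)}

Here $\kappa\to\infty$ and $\zeta\ge n^{-1/2}$. Put $\omega=1/\kappa+\zeta\to0$. The sum of Terms 1 and 2 has the order of
\[
R_n:=\frac{\omega^2}{\kappa^2np}\asymp n^{-4}(1+n/\kappa^3).
\]
For every fixed $C$, we have $\ln^C\kappa\ll\omega^{-0.1}$ and $\kappa^{-1}\ln^C\kappa+\tO(\zeta)\lesssim\omega^{0.9}$.

\textbf{Step 1: the value error of $\bb^0$.} In Steps 1--3, the functions $e,q,\beta$ belong to $\bb^0$, so $z=0$. Lemma~\ref{le.basic}(i) gives $\|e\|_\infty=\tO(n^{-3/2})$ and $\|q\|_\infty\lesssim1$. On empty gaps, $|q|\le Ch_k=\tO(1/p)$. Integrating the equation for $q'$ over a piece gives
\[
\int_P\rho\beta=\int_Pg+\tO(|P|n^{-3/2}+1/p).
\]
Recall that $|P|\ge1/n$ and $\nu(P)=|P|(1+\tO(\zeta))$. So the $\rho$-weighted mean of $\beta$ on $P$ is the mean of $g$ on $P$, plus $\tO(\zeta)$. Lemma~\ref{le.basic}(ii) and Lemma~\ref{le.gaps}(iii) give $\int_P|\beta'|\lesssim|P|+\tO(\zeta)$. Hence
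\begin{equation}\label{eq.beta}
\sup_P|\beta-g|+\int_P|\beta'|\lesssim\omega^{0.9}\quad\text{for all }P.
\end{equation}
By Lemma~\ref{le.basic}(v), $\|e\|^2\sim\text{Term 1}$.

\textbf{Step 2: the slope error of $\bb^0$.} Let $q_*$ vanish on the closed empty gaps and solve $q_*-q_*''=g'$ on each piece. In Lemma~\ref{le.basic}(iv), let $\psi$ be the Dirichlet Green function of $1-d^2/dt^2$ on $P$, with pole $s$. The left side becomes $q(s)-q_*(s)+\tO(1/p)$. Both $\psi$ and $\psi'$ have supremum and variation at most $C$. Integration by parts, Eq.~\eqref{eq.beta}, and Lemma~\ref{le.gaps}(ii) give
\[
\Big|\int_P(\rho-1)\beta\psi'\Big|=\tO\big(\sqrt{\Lambda/p}+1/p\big)=\tO(1/n).
\]
Lemma~\ref{le.basic}(ii) and Lemma~\ref{le.gaps}(iii) give $\int_P|\rho-1||\beta'|=\tO(\zeta\|q\|_\infty+1/n)$. Since $\|q_*\|_\infty\le C\Lambda^2$ and $\omega/\kappa\ge n^{-3/4}$, we conclude that
\[
\|q-q_*\|_\infty=\tO(1/n+\zeta/\kappa^2)\ll\omega/\kappa .
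\]
Uniformly over the pieces, $q_*(a_P+t)=\frac12g'(a_P)\,t(|P|-t)+o(|P|^2)$ and $|q_*'|\le C|P|$. By Lemma~\ref{le.pieces},
\[
\|q_*\|^2\sim\frac1{120\pi}\sum_Pg'(a_P)^2|P|^5\sim\frac{\pi^4\|g'\|^2}{\kappa^4},\qquad\|q_*^2\|_{BV}\lesssim\kappa^{-3}.
\]
Since $\kappa\ll\sqrt n$, Eq.~\eqref{eq.mu} gives $[q_*]\sim\|q_*\|$. Thus $\frac{\pi^2}{3np}[q]^2=\text{Term 2}+o(R_n)$.

\textbf{Step 3: the size of $\sT\Delta$.} On a gap adjacent to an empty gap, Eqs.~\eqref{eq.ode} and \eqref{eq.beta} give $|q|=\tO(1/n)$. By Lemma~\ref{le.basic}(ii), $|\beta'|=\tO(1/n)$ there. Since $B=\beta\x'-\beta'\x$, Eq.~\eqref{eq.beta} shows that $\max_k|D_k|\lesssim\omega^{0.9}$.

Condition on all the angles and on the types of the empty gaps. This fixes $D_k$ and $A_k$, while the signs $\eta_k$, $k\in\cK$, remain independent and fair. Let $Q=\sum_kA_k^TA_k$. The conditional mean of $|\sum_k\eta_kQ^{-1/2}A_k^TD_k|^2$ is at most $2\max_k|D_k|^2$. Therefore, for all $\delta$,
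\begin{equation}\label{eq.signs}
\Big|\sum_k\eta_kD_k^TA_k\delta\Big|\lesssim\omega^{0.9}\Big(\sum_k|A_k\delta|^2\Big)^{1/2}.
\end{equation}

Cut the circle into \emph{blocks} $J$ at the left ends of the twin gaps. The types are independent and fair, so each block contains $\lesssim\ln\kappa$ empty gaps. Hence $|J|,\nu(J)\lesssim\ln^2\kappa/\kappa$, and Eq.~\eqref{eq.mu} gives $\mu(J)\lesssim\omega^{0.9}$. For the solution $\sT\delta$, we have $U_k=\pm\delta$ at twin gaps. By Eq.~\eqref{eq.cs},
\begin{equation}\label{eq.block}
\sup_J|\bar U|^2\le2|\delta|^2+2\nu(J)\mathcal E_J,\qquad\sum_J\mathcal E_J=\|\sT\delta\|^2 .
\end{equation}
Since $\lambda\gtrsim n^4\kappa$, it follows that $\sum_k|A_k\delta|^2\lesssim\kappa^{-1}\ln^3\kappa\,\|\sT\delta\|^2$. Eq.~\eqref{eq.signs} and Lemma~\ref{le.basic}(iii) now give $\gamma\lesssim\omega^{0.8}\kappa^{-1/2}+1/n$. Because $\omega\kappa^{-1/2}\ge n^{-1/2}$, Eq.~\eqref{eq.TD} yields
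\[
\|\sT\Delta\|\lesssim\omega^{0.8}\kappa^{-1/2},\qquad|\Delta|\ll n^{-2}.
\]

\textbf{Step 4: $\sT\Delta$ is negligible.} Let $e^\Delta,q^\Delta$ belong to $\sT\Delta$, with $f_e=0$. By Eq.~\eqref{eq.block},
\[
[q^\Delta]^2\lesssim|\Delta|^2+\omega^{2.5}\kappa^{-2}\ln^2\kappa\ll\omega^2/\kappa^2,\qquad\|q^\Delta\|_\infty\lesssim\omega^{0.7}/\kappa .
\]
Lemma~\ref{le.basic}(i) gives $\|e^\Delta\|^2\lesssim|\Delta|^2+\tO(n^{-4}/\kappa)$. This is $\ll R_n$, since $1+n/\kappa^3\ge n^{1/3}/\kappa$. Finally, the slope error of $\bb^c$ is uniformly $\lesssim\omega^{0.7}/\kappa$. So the square of the last error term in Eq.~\eqref{eq.risk} is $\tO(\omega^{-0.6}/n)R_n\ll R_n$. Part (a) follows from Proposition~\ref{pr.risk}. \qed

\subsection{Proof of parts (b) and (c)}

\textbf{Step 1: $|\Delta|^2\ll n^{-4}+1/(np)$.} Let $\Delta_1$ be the projection of $\Delta$ onto the span of the vectors $\x(c_k)$ over the mirror gaps. Let $\Delta_2=\Delta-\Delta_1$, so that $|A_k\Delta_2|\le|\Delta_2|$ for all $k\in\cK$.

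In case (c), with high probability $K=0$ and $\Delta_1=0$. In case (b), Lemma~\ref{le.gaps}(i) shows that $K\lesssim1$ and that distinct empty gaps are at distance $\gtrsim1$. Since $|A_k\Delta|\le\|\sT\Delta\|\lesssim1$, Eq.~\eqref{eq.A} and Lemma~\ref{le.gaps}(iv) give $|\Delta_1|\lesssim n^{-2}$. By Lemma~\ref{le.norms}(iii), $\|\sT\Delta_1\|\lesssim1$.

Apply Lemma~\ref{le.basic}(iii) to $\bb^0-\sT\Delta_1$. In case (b), its coefficients satisfy $|B_{k\pm1}|\lesssim m_{k\pm1}^{-1/2}\lesssim\sqrt n\asymp n\zeta$. In both cases, therefore,
\[
|\langle\bb^0-\sT\Delta_1,\sT\Delta_2\rangle|\lesssim(1+n\zeta)|\Delta_2| .
\]
Eq.~\eqref{eq.stat} with $\delta=\Delta_2$ gives $\|\sT\Delta_2\|^2\lesssim(1+n\zeta)|\Delta_2|+p^{-1/2}\|\sT\Delta_2\|$. Since $\lambda\gg n^2$,
\[
|\Delta_2|\lesssim(1+n\zeta)/\lambda+(p\lambda)^{-1/2}\ll n^{-2}+(np)^{-1/2}.
\]

\textbf{Step 2: the limiting equation.} Let $e,q,\beta$ belong to $\bb^c$. Since $\|q\|_{BV}\lesssim1$, Eq.~\eqref{eq.mu} gives $[q]^2=\|q\|^2+o(1)$, and the last error term in Eq.~\eqref{eq.risk} is $\ll(np)^{-1/2}$. We have $\int_P(\rho-1)^2/\rho=\tO(\zeta^2)$ and $\|e\|_\infty\ll1$. By Cauchy--Schwarz in Lemma~\ref{le.basic}(iv), uniformly in $\psi$,
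\begin{equation}\label{eq.weak}
\Big|\int_P(q'\psi'+q\psi-g'\psi)\Big|\ll\|\psi\|_\infty+\|\psi'\|_\infty .
\end{equation}

\textbf{Step 3: case (b).} Lemma~\ref{le.basic}(i) gives $\|e\|\le2|\Delta|+\tO(n^{-2})$, so $\Sigma\lesssim n^{-3}$. For the lower bound, fix $r$. Since $g'\not\equiv0$, we can choose $r$ smooth functions $\psi$ with disjoint compact supports and $\int g'\psi\ne0$. If $K<r$, then with high probability one support lies inside a piece. For that function, Eq.~\eqref{eq.weak} reads $\int q(\psi-\psi'')=\int g'\psi+o(1)$. Hence $\|q\|$ is at least a positive constant depending on $r$. Since $\Pr\{K\ge r\}\le\kappa/r$, we obtain $\|q\|\gtrsim1$ and $\Sigma\gtrsim n^{-3}$.

\textbf{Step 4: case (c).} Taking the periodic Green function in Eq.~\eqref{eq.weak} gives $\|q-q_\infty\|_\infty\ll1$. This yields Term~5. Put $\beta_*=g+q_\infty'$, so that $\beta_*'=q_\infty$. By Lemma~\ref{le.basic}(ii), Lemma~\ref{le.gaps}, and Step~1, $\int|\beta'-\beta_*'|\ll1$. Moreover, $\int\rho\beta=\int(g+e)=\int\rho\beta_*+o(1)$. Hence $\beta\to\beta_*$ uniformly. Lemma~\ref{le.basic}(v) gives $\|e-\tilde z\|^2\sim\text{Term 4}$, and $\|\tilde z\|\le2|\Delta|$ is negligible by Step~1. Proposition~\ref{pr.risk} completes both cases. \qed

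\section{Proof of Theorem~\ref{th.noise}}\label{ap.noise}

The solution is linear in the labels, and the noiseless error tends to zero by Theorem~\ref{th.clean}. So we may assume $f=0$. Let $e,q$ belong to $\bb^c$. By Eq.~\eqref{eq.TD}, $\|\sT\Delta\|\lesssim\|\bb^0\|$ and $\|\bb^c\|\lesssim\|\bb^0\|$.

\textbf{Step 1: the upper bound in (a).} Lemma~\ref{le.norms} gives $\|\bb^0\|^2\lesssim n^4\kappa\lesssim\lambda$. Hence $|\Delta|\lesssim1$ and $|z_i|\lesssim1+|\epsilon_i|$. Applying Lemma~\ref{le.norms}(iii) again gives
\[
\frac{[q]^2}{np}\lesssim\frac{n^4}{\kappa np}=n,\qquad\|q\|_\infty\lesssim n^2 .
\]
By Lemma~\ref{le.basic}(i) and Eq.~\eqref{eq.M}, all other terms of $\Sigma$ are $\tO(\kappa)\ll n$. The squared error terms in Eq.~\eqref{eq.risk} are also $\tO(\kappa)$. Thus $\MSE\lesssim n$.

\textbf{Step 2: the lower bounds in (a) and (b).} Since $\MSE\ge|\Delta|^2/2$, we may assume $|\Delta|^2\le n$. We have $\|\bb^c\|^2\lesssim n^4\kappa$, so $\|e\|_\infty\ll n^2$. The squared error terms in Eq.~\eqref{eq.risk} are $\ll n$. In case (a) this was shown in Step~1, and in case (b) we use $\|q\|_\infty\le\|\bb^c\|\lesssim n^2$. It therefore suffices to show $[q]^2\gtrsim n^4/\kappa$.

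Let $k$ be the shortest twin gap. Its index is independent of the noise, so Lemma~\ref{le.gaps}(iv) gives
\[
|q(c_k)|\ge\frac{|\epsilon_{k+1}-\epsilon_k|}{2\sin(h_k/2)}-|\Delta|\gtrsim n^2 .
\]
Fix a small $\varepsilon>0$ and let $J=[c_k,c_k+\varepsilon/\kappa]$. With high probability $\nu(J)\le2|J|$. By Eq.~\eqref{eq.ode}, the oscillation of $q$ on $J$ is at most
\[
\sqrt{2|J|}\,\|\bb^c\|+\pi\|e\|_\infty\lesssim(\sqrt\varepsilon+o(1))n^2 .
\]
So $|q|\ge|q(c_k)|/2$ on $J$, except with a probability whose upper limit tends to zero with $\varepsilon$.

By Lemma~\ref{le.gaps} and Eq.~\eqref{eq.lln} with $\chi=1$, the non-empty gaps inside $J$ have total length at least $|J|/2$, and there are at most $n|J|$ of them, with high probability. H\"older's inequality over these gaps gives
\[
\sum\frac{h_i^3}{m_i}\ge\frac{(|J|/2)^3}{2|J|\cdot n|J|}=\frac{|J|}{16n}.
\]
Thus $\mu(J)\ge\varepsilon/(32\pi^2\kappa)$, and $[q]^2\gtrsim n^4/\kappa$ follows.

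\textbf{Step 3: part (c).} When $\cK=\varnothing$, choosing $U_i=z_i\x_i$ in Eq.~\eqref{eq.energy} gives $\|\sR z\|^2\le2\sum_i(z_i^2+z_{i+1}^2)/m_i$ for every $z$. By Lemma~\ref{le.gaps}(iii), $\|\sR\|\lesssim n$ and $\|\bb^0\|=\tO(n)$. The range of $\sT$ is two-dimensional and independent of the noise, so $\E_\epsilon\gamma^2\le2\sigma^2\|\sR\|^2$. Eq.~\eqref{eq.TD} gives $\|\sT\Delta\|\lesssim n$, and $\lambda\gg n^2$ then gives $|\Delta|\ll1$.

Also $\|q\|_\infty\le\|\bb^c\|=\tO(n)$ and $|M|=\tO(1)$. Proposition~\ref{pr.risk} and Lemma~\ref{le.basic}(i) now give $\sqrt{\MSE}=(1+o(1))\|\tilde\epsilon\|+o(1)$. The function $\tilde\epsilon$ is within $Ch^2|\epsilon|_\infty$ of the piecewise linear interpolant of the noise, whose squared norm is
\[
\frac1{3\pi}\sum_ih_i(\epsilon_i^2+\epsilon_i\epsilon_{i+1}+\epsilon_{i+1}^2).
\]
Given the inputs, this has mean $2\sigma^2/3$ and variance at most $Ch\sigma^4$. \qed

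\section{Proof of Corollary~\ref{co.one}}

For $p=\lfloor tn^2\rfloor$, Eq.~\eqref{eq.BE} shows that the $r$-th factorial moment of $K$ tends to $t^{-r}$. So $K$ is asymptotically Poisson, and $\Pr\{p^*\le tn^2\}=\Pr\{K=0\}\to e^{-1/t}$. The index of the last empty gap is independent of the signs $\eta_i$, so it is a twin gap with probability $1/2$.

It remains to pass from fixed widths to the random width $p^*$. Fix $0<a<a'$ and let $an^2\le p\le a'n^2$. Let $\mathcal B_p$ be an event that depends on the data and, symmetrically, on the first $p$ neurons. Let $K_1$ be the number of gaps with exactly one breakpoint at width $p$. Then
\begin{align*}
\Pr\{p^*=p,\ \mathcal B_p\}&=\tfrac1p\,\E[K_1;\ K=0,\ \mathcal B_p],\\
\Pr\{p^*=p+1,\ \mathcal B_p\}&=\tfrac1\pi\,\E\Big[\sum_{k\in\cK}h_k;\ K=1,\ \mathcal B_p\Big].
\end{align*}
We have $\E K_1^2\le\kappa+\kappa^2$ and $\E\sum_{k\in\cK}h_k^2\le C\kappa/p^2$. By Cauchy--Schwarz, the sum of either probability over this range of $p$ is at most $C_{a,a'}\max_p\Pr\{\mathcal B_p\}^{1/2}$.

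Theorem~\ref{th.noise} holds along every sequence of widths in this range, so it holds uniformly over the range. In the first identity, take $\mathcal B_p=\{K=0,\ |\MSE-2\sigma^2/3|>\varepsilon\}$. In the second, take $\mathcal B_p=\{\text{a twin gap exists},\ \MSE<\varepsilon n\}$. Add to both the event that the solution does not exist. Let $n\to\infty$, then $\varepsilon\to0$ in the second case, and finally $a\to0$ and $a'\to\infty$. \qed

\end{document}
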